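# Lower Bounds for Annotated Dependency Pair Proofs of Almost-Sure Innermost Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotated dependency pairs (ADPs) give a complete chain criterion for almost-sure innermost termination (iAST) of probabilistic term rewrite systems. We show that the processors of the ADP framework cannot exploit this completeness. There is a ground system with three rules whose iAST follows from a linear interpretation, but which has no ADP proof. This remains true if the framework is extended by arbitrary non-negative real-valued interpretations, arbitrary case analysis, an oracle for non-probabilistic chains, and innermost narrowing. If the probabilities of one rule are shifted by a small $\varepsilon>0$, then the expected runtime becomes linear and the extended framework succeeds, but it needs an ADP with $2^{\Theta(1/\varepsilon^2)}$ branches. We give two further iAST systems on which the extended framework fails. One has finite expected runtime and the other is orthogonal. For non-overlapping systems with finite expected runtime, it always succeeds.

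## 1 Introduction

Most termination provers for term rewrite systems (TRSs) are built around *dependency pairs* (DPs) [2,5]. This method is complete in two respects. Its chain criterion is an equivalence, and for every terminating TRS some reduction pair orients all DPs [2]. So a failed proof attempt can always be blamed on the class of orderings that was searched.

For *probabilistic* TRSs (PTRSs) [3,4], one asks for *almost-sure termination* (AST), i.e., termination with probability 1. Kassing and Giesl [7] proved innermost AST (iAST) with *dependency tuples*, whose chain criterion is incomplete. Kassing, Dollase, and Giesl [6] obtained a complete chain criterion by using *annotated dependency pairs* (ADPs). They also added processors that transform ADPs, and they showed that narrowing is unsound. Later work added more general algebras and a subterm criterion [8], and adapted ADPs to expected complexity [9].

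In this paper, we show that the second kind of completeness fails for ADPs, and that better interpretations or narrowing do not restore it. To this end, we introduce *ideal proofs*. They may use any non-negative real-valued interpretation, any case analysis, any true statement about non-probabilistic chains, and innermost narrowing. None of these has to be computable. What they retain from [6] is that a right-hand side is measured by *adding up* the values of its annotated subterms. We obtain the following results, where all four PTRSs are iAST.

| PTRS | Rules | Properties | Ideal proofs |
|---|---|---|---|
| $\mathcal R_0$ | 3 | ground, direct proof by a linear interpretation | none |
| $\mathcal R_\varepsilon$, $0<\varepsilon<\frac1{27}$ | 3 | as above, and linear expected runtime | need an ADP with $2^{\Theta(1/\varepsilon^2)}$ branches |
| $\mathcal R_{\mathsf{fin}}$ | 4 | finite expected runtime by a linear interpretation | none |
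| $\mathcal R_{\mathsf{orth}}$ | 2 | orthogonal | none |

In contrast, every non-overlapping PTRS with finite expected runtime has an ideal proof.

The closest earlier result is in [7, App. A.4]. It gives a PTRS that can be handled by a direct interpretation but not by dependency tuples, because two copies of one redex are rewritten with different rules. A similar over-approximation is known from the complexity analysis of non-confluent TRSs [13]. Our first three systems build on this mechanism. In [7], the failure is caused by the chain criterion, which [6] repairs. We show that it reappears in the processors and survives all the extensions above.

The limitations discussed in [6, App. C] concern particular processors, and no impossibility theorem is proved there. For ordinary TRSs, limits of the DP method have been derived from derivational complexity [12], but they depend on the orderings used. Complete proof rules for AST exist [11], but they assign values to whole program states. To our knowledge, ours are the first lower bounds for ADP proofs that hold for arbitrary real-valued interpretations.

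Sect. 2 recalls the ADP framework, and Sect. 3 introduces ideal proofs. We treat the ground systems in Sect. 4 and the other two in Sect. 5. All proofs are in App. A.

## 2 The ADP Framework

A *PTRS* $\mathcal R$ is a finite set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Here, $\ell$ is not a variable, the $r_j$ only contain variables of $\ell$, and the $p_j>0$ add up to 1. The right-hand side is a multiset, and we call its elements *branches*. Root symbols of left-hand sides are *defined*. A *call* is a ground redex whose proper subterms are normal forms.

An innermost *rewrite sequence tree* (RST) is a tree whose nodes $v$ carry a probability $p_v$ and a term $t_v$. The root has probability 1, and the children of an inner node result from one innermost step. $\mathcal R$ is *iAST* if the probabilities of the leaves add up to 1 in every innermost RST. A term is *reachable* from $t$ if it occurs in an innermost RST with root $t$. We use the following special cases of known criteria.

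**Theorem 1 (Direct Interpretations [3,7]).** *Let $\mathrm{Pol}$ map every function symbol to a linear polynomial with a non-negative constant part where every argument has a coefficient $\ge1$.*

*(a) Assume that all coefficients are natural numbers, no rule increases the expected value of $\mathrm{Pol}$, and every rule has a strictly decreasing branch. Then $\mathcal R$ is AST.*

*(b) If every rule decreases the expected value by at least $\delta>0$, then the expected number of steps from a ground term $t$ is at most $\mathrm{Pol}(t)/\delta$.*

Every defined symbol $f$ has an *annotated* copy $f^\#$, and we write $\mathsf F$ for $\mathsf f^\#$. The term $t^\#$ results from annotating the root of $t$, and $\flat$ removes all annotations. We write $t\trianglelefteq_\# r$ if $t=\flat(r|_\pi)$ for an annotated position $\pi$ of $r$. Sums over $t\trianglelefteq_\# r$ range over these positions.

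An *ADP* is a rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m$ whose $r_j$ may contain annotations. The flag $m\in\{\mathsf{true},\mathsf{false}\}$ states whether it may be used to evaluate arguments of annotated symbols. The initial *ADP problem* $\mathcal{DP}(\mathcal R)$ results from $\mathcal R$ by annotating all defined symbols in right-hand sides and setting all flags to $\mathsf{true}$. By the chain criterion of [6], $\mathcal R$ is iAST iff this problem is iAST. It is then simplified by *processors*.

**Theorem 2 (Reduction Pair Processor [6]).** *Let $\mathrm{Pol}$ be a weakly monotonic, multilinear polynomial interpretation over $\mathbb N$, and let $\mathcal P=\mathcal P_\ge\uplus\mathcal P_>$. Assume that every $\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m\in\mathcal P$ satisfies:*

1. *If $m=\mathsf{true}$, then $\mathrm{Pol}(\ell)\ge\sum_jp_j\cdot\mathrm{Pol}(\flat(r_j))$.*
2. *$\mathrm{Pol}(\ell^\#)\ge\sum_jp_j\sum_{t\trianglelefteq_\# r_j}\mathrm{Pol}(t^\#)$.*
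3. *If the ADP is in $\mathcal P_>$, then $\mathrm{Pol}(\ell^\#)>\sum_{t\trianglelefteq_\# r_j}\mathrm{Pol}(t^\#)$ for some $j$, where also $\mathrm{Pol}(\ell)\ge\mathrm{Pol}(\flat(r_j))$ if $m=\mathsf{true}$.*

*Then it is sound to replace $\mathcal P$ by $\mathcal P_\ge\cup\flat(\mathcal P_>)$.*

Instead of $\mathrm{Pol}$, we allow any *real-valued interpretation*. This is a function $M$ from ground terms $t^\#$ to $\mathbb R_{\ge0}$ with the following properties:

- Its expected value does not increase in innermost steps below the root with ADPs flagged $\mathsf{true}$.
- It satisfies (2) for all instances where the left-hand side is a call.
- For these instances, it satisfies the strict inequality in (3) with a gap of at least some fixed $\delta>0$.

The interpretations of Thm. 2 have these properties. So does any weakly monotonic, concave algebra satisfying (1)–(3), provided that its carrier has a map to $\mathbb R_{\ge0}$ that respects sums, expected values, and the order, with a gap $\delta$ for the strict order. For matrix interpretations, this map is the first component.

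The other processors of [6] are the *dependency graph*, *usable terms*, *usable rules*, *probability removal*, *rewriting*, *instantiation*, *forward instantiation*, and *rule overlap instantiation* processors. We recall their effects in App. A.1. An *ADP proof* for $\mathcal R$ is a finite tree of applications of these processors and of the reduction pair processor with real-valued interpretations. It starts with $\mathcal{DP}(\mathcal R)$, and each path ends when there is no annotation or no sub-problem left.

## 3 Ideal Proofs

To avoid any dependence on syntactic approximations, we work with sets of ground instances.

**Definition 3 (Ground Problems, Marks, Chains).** A *ground ADP* has the form $s\to\{p_1:r_1,\dots,p_k:r_k\}$ for a call $s$ and annotated ground terms $r_j$. A *ground problem* is a possibly infinite set of ground ADPs. For an ADP problem $\mathcal P$, let $[\![\mathcal P]\!]$ consist of all instances of its ADPs whose left-hand side is a call, without flags.

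A *mark* of a ground ADP is a pair $e=(j,\pi)$ where $\pi$ is an annotated position of $r_j$. We put $p_e=p_j$ and $t_e=\flat(r_j|_\pi)$.

An *argument evaluation* of $t$ is a finite innermost $\mathcal R$-RST with root $t$ that has no step at the root position. A *chain* of a ground problem $\mathcal G$ is an infinite sequence $(\alpha_n,e_n)_{n\ge0}$ where $e_n$ is a mark of $\alpha_n\in\mathcal G$ and the left-hand side of $\alpha_{n+1}$ occurs in an argument evaluation of $t_{e_n}$.

We extend any function $V$ from calls to $\mathbb R_{\ge0}$ by
$$\widehat V(t)=\sup_{\mathfrak T}\ \sum_{v\text{ leaf of }\mathfrak T,\ t_v\text{ is a call}}p_v\cdot V(t_v),$$
where $\mathfrak T$ ranges over the argument evaluations of $t$. For calls, we have $\widehat V=V$.

**Definition 4 (Ideal Proof).** An *ideal proof* for $\mathcal R$ is a finite tree of ground problems with root $[\![\mathcal{DP}(\mathcal R)]\!]$. The children of every node $\mathcal G$ are obtained by one of the following rules.

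- **Split.** The children are $\mathcal G_1,\dots,\mathcal G_q$ with $q\ge0$. There are maps $\varphi_i:\mathcal G\to\mathcal G_i$ that only remove annotations. For every chain $(\alpha_n,e_n)_n$ of $\mathcal G$, there is an $i$ such that $e_n$ is a mark of $\varphi_i(\alpha_n)$ for all but finitely many $n$.

- **Measure.** There are a set $\mathcal G_>\subseteq\mathcal G$ and a function $V$ from calls to $\mathbb R_{\ge0}$ such that every $\alpha\in\mathcal G$ with left-hand side $s$ satisfies
$$V(s)\ \ge\sum_{e\text{ mark of }\alpha}p_e\cdot\widehat V(t_e),$$
and $V(s)\ge1$ if $\alpha\in\mathcal G_>$. The only child contains $(\mathcal G\setminus\mathcal G_>)\cup\flat(\mathcal G_>)$.

- **Unfold.** For every $\alpha\in\mathcal G$, one picks some of its branches $p_j:r_j$ (possibly none), and in each of them a position $\rho_j$ where $\flat(r_j|_{\rho_j})$ is a call. For every choice of ADPs $\beta_j\in\mathcal G$ with these calls as left-hand sides, the only child contains the following variant of $\alpha$. Each picked branch is replaced by the branches $p_j\cdot p:r_j[u]_{\rho_j}$, where $p:u$ ranges over the branches of $\beta_j$. If $\rho_j$ is not annotated, then $\flat(u)$ is inserted instead of $u$.

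The *width* of the proof is the supremum of the numbers of branches of its ADPs.

Split permits every argument about single chains. In particular, the leaves of a proof are Split steps with $q=0$, i.e., problems without chains. Unfold is innermost narrowing, also at annotated positions and with overlapping rules. All three rules may treat each ground instance differently, so they include arbitrary case analysis. Subterm arguments as in [8] are Split steps if they exclude single chains. If there is at most one annotation per branch, they are Measure steps where $V$ is the size of the projected argument.

Measure does not even require a strict decrease, so the calculus is unsound. This only strengthens our lower bounds: they also hold if (3) in Thm. 2 is replaced by any condition that keeps the left-hand sides of $\mathcal P_>$ bounded away from 0.

The rewriting processor of [6] may also contract non-innermost redexes. This cannot happen in our examples, because they are *call-closed*: every redex in a term reachable from a call is again a call.

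**Theorem 5 (Simulation).** *If a call-closed PTRS has an ADP proof, then it has an ideal proof. Here, Unfold is only needed for applications of the rewriting processor.*

## 4 A Lower Bound for Ground PTRSs

**Example 6.** For $0\le\varepsilon<\frac1{27}$, let $\mathcal R_\varepsilon$ consist of the rules
$$\mathsf f(\mathsf b)\to\{\tfrac23-\varepsilon:\mathsf f(\mathsf f(\mathsf b)),\ \ \tfrac13+\varepsilon:\mathsf d\}\tag{1}$$
$$\mathsf f(\mathsf d)\to\{\tfrac12:\mathsf f(\mathsf b),\ \ \tfrac12:\mathsf d\}\tag{2}$$
$$\mathsf f(\mathsf b)\to\{1:\mathsf b\}\tag{3}$$
It is AST by Thm. 1(a), using $\mathsf f(x)\mapsto x+1$, $\mathsf b\mapsto1$, and $\mathsf d\mapsto0$. If we map $\mathsf b$ to $1-\varepsilon$ instead, then the three rules decrease the expected value by $\frac83\varepsilon-\varepsilon^2$, $\frac\varepsilon2$, and $1$. All of these are at least $\frac\varepsilon2$. So for $\varepsilon>0$, the expected runtime is linear in the size of the start term.

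The ADP for (1) has the branch $\mathsf F(\mathsf F(\mathsf b))$, and its two annotated subterms are measured separately. The value of the inner one has to account for a further step with (1). The value of the outer one has to account for a step with (3) at the same redex, which yields $\mathsf F(\mathsf b)$. No evaluation performs both steps. Nevertheless, Measure requires
$$V(\mathsf f(\mathsf b))\ge(\tfrac23-\varepsilon)\cdot2\cdot V(\mathsf f(\mathsf b)),$$
and thus $V(\mathsf f(\mathsf b))=0$.

Narrowing seems to be the remedy, since it resolves the choice between (1) and (3) once for both subterms. However, it creates new branches with longer stacks of annotations, where the same double counting occurs. Rules (1) and (2) form a random walk with drift at least $-3\varepsilon$, so the excess only disappears after very many steps. For $\varepsilon=0$, it never does.

**Theorem 7 (Lower Bound for $\mathcal R_\varepsilon$).** *Let $0\le\varepsilon<\frac1{27}$.*

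*(a) $\mathcal R_\varepsilon$ has no ideal proof without Unfold, and it has no ADP proof.*

*(b) $\mathcal R_0$ has no ideal proof.*

*(c) For $\varepsilon>0$, every ideal proof for $\mathcal R_\varepsilon$ has width greater than $(3/2)^{(216\varepsilon)^{-2}-1}$, and there is one of width at most $2^{256/\varepsilon^2}$.*

For $\varepsilon=2^{-n}$ with $n\ge5$, the PTRS $\mathcal R_\varepsilon$ can be written with $O(n)$ bits, and its direct AST proof does not depend on $n$. But every ideal proof contains a multi-distribution with $2^{\Omega(4^n)}$ branches.

## 5 Lower Bounds for PTRSs with Variables

Thm. 7 leaves open whether ideal proofs always exist for PTRSs with finite expected runtime, or for PTRSs without overlaps. We refute both with one criterion. It asks for weights that are preserved in expectation when they are summed over all annotated subterms, but that tend to 0 along every single chain.

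**Definition 8 (Obstruction).** Let $D\ge1$, let $\mathcal S\subseteq\mathcal R$ be non-overlapping, and let $K\ne\varnothing$ be a set of calls that are $\mathcal S$-redexes. For $s\in K$, let $\alpha^0_s\in[\![\mathcal{DP}(\mathcal R)]\!]$ be the ground ADP of its $\mathcal S$-step. Let $T$ consist of all subterms with defined root of the terms reachable from $K$ by at most $D$ steps with $\mathcal S$.

These data form an *obstruction of depth $D$* if there are maps $t\mapsto t{\downarrow}$ from $T$ to $K$ and $w:K\to\mathbb R_{>0}$ such that:

- **(O1)** Every $t\in T$ has an argument evaluation whose leaves are all labeled with $t{\downarrow}$.
- **(O2)** If $t'\in T$ results from $t\in T$ by an $\mathcal S$-step below the root, then $t'{\downarrow}=t{\downarrow}$.
- **(O3)** For $s\in K$, we have $w(s)=\sum_ep_e\cdot w(t_e{\downarrow})$, where $e$ ranges over the marks of $\alpha_s^0$.
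- **(O4)** If each $s_{n+1}$ is $t_e{\downarrow}$ for some mark $e$ of $\alpha^0_{s_n}$, then $w(s_n)\to0$.

**Theorem 9 (Obstruction Criterion).** *A PTRS with obstructions of every depth has no ideal proof.*

The proof uses $w$ to draw a random chain, as in the size-biasing technique for branching processes [10]. Along this chain, $V/w$ is a non-negative supermartingale for every Measure step. Hence, $V$ tends to 0, and the step only affects a finite prefix of the chain.

In the following examples, a number $i$ in a term stands for $\mathsf s^i(\mathsf 0)$.

**Example 10.** Let $\mathcal R_{\mathsf{fin}}$ consist of the rules
$$\mathsf g(\mathsf s(x),y)\to\{1:\mathsf g(x,\mathsf s(y))\}\tag{4}$$
$$\mathsf g(\mathsf 0,y)\to\{\tfrac34:\mathsf f(\mathsf g(\mathsf s(y),\mathsf 0)),\ \ \tfrac14:\mathsf 0\}\tag{5}$$
$$\mathsf f(\mathsf b(y))\to\{1:\mathsf g(\mathsf 0,y)\}\tag{6}$$
$$\mathsf g(\mathsf 0,y)\to\{1:\mathsf b(y)\}\tag{7}$$
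Consider the interpretation
$$\mathsf g(x,y)\mapsto4x+3y+22,\quad\mathsf b(y)\mapsto3y+21,\quad\mathsf f(x)\mapsto x+2,\quad\mathsf s(x)\mapsto x+1,\quad\mathsf 0\mapsto0.$$
Every rule decreases its expected value by exactly 1, so the expected runtime is finite by Thm. 1(b). Rules (5) and (7) cause the same double counting as in Ex. 6. Rule (4) postpones the choice between them beyond any fixed narrowing depth.

**Example 11.** Let $\mathcal R_{\mathsf{orth}}$ consist of the rules
$$\mathsf f(\mathsf s(x),y)\to\{\tfrac12:\mathsf c(\mathsf f(x,\mathsf s^2(y)),\mathsf f(x,\mathsf s^2(y))),\ \ \tfrac12:\mathsf 0\}\tag{8}$$
$$\mathsf f(\mathsf 0,y)\to\{1:\mathsf c(\mathsf f(\mathsf s(y),\mathsf 0),\mathsf f(\mathsf s(y),\mathsf 0))\}\tag{9}$$
This PTRS is orthogonal and has no nested defined symbols. It describes a critical branching process whose population is doubled at exponentially spaced times. The expected population tends to infinity, but so slowly that the process dies out almost surely. This effect is well known for branching processes in varying environments [1].

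**Theorem 12 (PTRSs Without Proofs).** *$\mathcal R_{\mathsf{fin}}$ and $\mathcal R_{\mathsf{orth}}$ are iAST, but they have neither ideal proofs nor ADP proofs.*

The features of these two examples cannot be combined. The next theorem adapts to our setting the use of the expected runtime as a ranking function [3] and the exactness of dependency tuples for confluent TRSs [13].

**Theorem 13 (Non-Overlapping PTRSs with Finite Expected Runtime).** *Let $\mathcal R$ be non-overlapping, and let the leftmost-innermost evaluation of every ground term have finite expected length. Then one Measure step removes all annotations from $[\![\mathcal{DP}(\mathcal R)]\!]$. In this step, $V(s)$ always exceeds the sum over the marks by at least 1.*

Due to this gap, Thm. 13 does not rely on the unsoundness of Measure.

## 6 Conclusion

The chain criterion for ADPs is complete, but the framework of [6] fails on three ground rules that are handled by a linear interpretation. Real-valued interpretations, case analysis, non-probabilistic reasoning, and innermost narrowing do not change this. On nearby systems where narrowing does help, it needs doubly exponential size. These extensions suffice for non-overlapping PTRSs with finite expected runtime, and neither assumption can be dropped.

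Thus, tools should keep direct interpretations as a technique of their own, and a complete framework needs a processor that goes beyond the three rules of Def. 4. We leave open whether there is a non-overlapping PTRS that has a direct polynomial proof but no ideal proof.

## A Proofs

### A.1 Proof of Thm. 5 (Simulation)

We replace every ADP problem $\mathcal P$ of the proof by $[\![\mathcal P]\!]$. For each $\alpha\in[\![\mathcal P]\!]$, we fix an ADP of $\mathcal P$ that has $\alpha$ as an instance and call it the *origin* of $\alpha$. We maintain the following invariants, which hold for $\mathcal{DP}(\mathcal R)$.

- **(I1)** Every rule of $\mathcal R$ occurs in $\mathcal P$ up to annotations and flags, and all left-hand sides of $\mathcal P$ are instances of left-hand sides of $\mathcal R$. ADPs with the same root symbol have the same flag.
- **(I2)** Up to annotations, every branch of an $\alpha\in[\![\mathcal P]\!]$ is reachable from its left-hand side.
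- **(I3)** If $e$ is a mark in $[\![\mathcal P]\!]$, then the root symbol of every call contracted in an argument evaluation of $t_e$ has the flag $\mathsf{true}$.

Every transformational processor keeps a copy of the transformed ADP, possibly with fewer annotations. The new ADPs inherit its flag, and their left-hand sides are instances of its left-hand side. So the invariants are clearly preserved by all processors except usable rules and rewriting, where we check them below. By (I1), $\mathcal P$ and $\mathcal R$ have the same normal forms.

Let $\mathrm{np}(\mathcal P)$ consist of the rules $\ell\to\flat(r_j)$ for all ADPs flagged $\mathsf{true}$. By (I1) and (I3), consecutive elements of a chain of $[\![\mathcal P]\!]$ are connected by innermost $\mathrm{np}(\mathcal P)$-steps.

*Usable rules.* A symbol is usable if it occurs below an annotation, or in a right-hand side of an ADP flagged $\mathsf{true}$ whose root symbol is usable. The processor sets the flags of all other symbols to $\mathsf{false}$. So $[\![\mathcal P]\!]$ is unchanged and (I1) is preserved. For (I3), note that variables are instantiated by normal forms. Hence, the root of a contracted call stems from below the annotation or from the right-hand side of a rule applied earlier in the evaluation. By (I1), (I3), and induction on the evaluation, it is usable.

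*Dependency graph.* The $i$-th child keeps the annotations of the $i$-th strongly connected component of the graph. The origins of a chain form an infinite path in this finite graph, which eventually stays in one component. So this is a Split step.

*Usable terms.* An annotation is only removed if its subterm cannot reach the left-hand side of an ADP with annotations. Thus, all marks that occur in chains are kept, and this is a Split step.

*Probability removal, and problems without annotations.* Here, $[\![\mathcal P]\!]$ has no chain. In the first case, a chain would yield an infinite innermost chain of the corresponding ordinary DP problem. We use Split with $q=0$.

*Instantiation and forward instantiation.* These processors replace an ADP by its unannotated copy and by some instances. The instances cover all ground instances that have a predecessor, resp. a successor, in a chain. (As in the soundness proofs of [6], the skeletons used for unification must over-approximate reachability. For the reversed rules, this includes renaming repeated variables, as in [5].) Let $\varphi_1(\alpha)=\alpha$ if $\alpha$ is still present, and $\varphi_1(\alpha)=\flat(\alpha)$ otherwise. Every chain is kept from its second element on, so this is a Split step.

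*Rule overlap instantiation.* This processor replaces an ADP by its instances under substitutions $\delta_1,\dots,\delta_d$ and by a copy. The copy only loses the annotation of a subterm $t$ if every narrowing substitution of $t$ is an instance of some $\delta_i$. Consider a ground instance with substitution $\sigma$. We keep it if $\sigma$ is an instance of some $\delta_i$, and we map it to the instance of the copy otherwise. If a mark with the term $t\sigma$ occurs in a chain, then $t\sigma$ contains a call at a non-variable position of $t$. So $\sigma$ is an instance of a narrowing substitution of $t$, and the mark is kept in both cases. This is a Split step.

*Reduction pair.* Let $V(s)=M(s^\#)/\delta$, and let $\mathcal G_>$ consist of the ground ADPs with origin in $\mathcal P_>$. By (I1) and (I3), the expected value of $M$ does not increase in argument evaluations of marks. Hence, $\widehat V(t_e)\le M(t_e^\#)/\delta$. So conditions (2) and (3) of Thm. 2 imply the conditions of Measure.

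*Rewriting.* This processor contracts a redex without annotations in one branch. It uses an ADP flagged $\mathsf{true}$, and the usable rules of the redex must be non-overlapping. By (I1), these rules include all ADPs with the same root symbol. In every ground instance, the redex is a call, by (I2) and call-closedness. Exactly one ADP of $[\![\mathcal P]\!]$ has this call as its left-hand side. So this is an Unfold step. It continues a branch by innermost steps, and it only changes terms of marks by steps below their root. Thus, (I2) and (I3) are preserved. ∎

### A.2 Proof of Thm. 7 (Lower Bound for $\mathcal R_\varepsilon$)

The ground terms are $\mathsf f^n(\mathsf b)$ and $\mathsf f^n(\mathsf d)$. For $n\ge1$, they have exactly one redex, which is $\mathsf f(\mathsf b)$ or $\mathsf f(\mathsf d)$. So $\mathcal R_\varepsilon$ is call-closed. We define
$$h(\mathsf f^n(\mathsf b))=n+1,\qquad h(\mathsf f^n(\mathsf d))=n,\qquad\psi(z)=z+\tfrac12\max(z-2,0).$$
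A *walk tree* is a finite RST that starts with a call, has at least one step, and only uses (1) and (2). The term $\mathsf b$ does not label any node of a walk tree.

**Lemma 14 (Walk Trees).** *Consider a walk tree with root $\mathsf f(\mathsf b)$ and at most $L$ leaves. Let $\tau$ be the length of a random path from the root to a leaf, and let $h_i$ be the value of $h$ after $i$ steps. Then, for $k=\lceil\log_{3/2}L\rceil$,*
$$\mathbb E\,\psi(h_\tau)\ \ge\ \tfrac73-\tfrac92\,\varepsilon\cdot\mathbb E\tau\qquad\text{and}\qquad\mathbb E\tau\le8\sqrt k.$$

*Proof.* The increment $\Delta$ of $h$ is $+1$ or $-2$ with mean $-3\varepsilon$ for (1), and it is $\pm1$ with mean $0$ for (2). The first step yields
$$\mathbb E\psi(h_1)=(\tfrac23-\varepsilon)\cdot\tfrac72\ \ge\ \tfrac73-\tfrac92\varepsilon.$$
The function $\psi$ is convex and increasing, with slope at most $\frac32$. By Jensen's inequality, every further step lowers its conditional expected value by at most $\frac92\varepsilon$. Summing over the inner nodes gives the first claim.

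For the second claim, note that there are at most $L$ nodes of depth $i$, each with probability at most $(2/3)^i$. Hence,
$$\sum_{i\ge k}\Pr(\tau>i)\le3L\,(2/3)^k\le3.$$
We have $k\ge2$, as $L\ge2$. Let $H=\lfloor\sqrt{k/2}\rfloor+1\ge2$, and let $\theta$ be the first time where the path reaches a leaf or $h=H$. Up to time $\theta$, we have $0\le h\le H$. Since $h$ is a supermartingale with $h_0=2$, we get $\Pr(h_\theta=H)\le2/H$.

Every step before $\theta$ changes the expected value of $h\cdot(2H-h)\ge0$ by $(2H-2h)\,\mathbb E\Delta-\mathbb E\Delta^2\le-1$. Thus, $\mathbb E\theta\le4H-4$, and
$$\mathbb E\min(\tau,k)\le4H-4+2k/H\le4\sqrt{2k}.$$
Altogether, $\mathbb E\tau\le4\sqrt{2k}+3\le8\sqrt k$. ∎

**Lower bounds.** Assume that there is an ideal proof of one of the following kinds:

- (a) It does not use Unfold.
- (b) We have $\varepsilon=0$.
- (c) It has a finite width $L$ with $216\,\varepsilon\sqrt{\lceil\log_{3/2}L\rceil}<1$.

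A ground ADP is a *walk ADP* if its left-hand side is the root of a walk tree and its branches are the leaves of this tree, with every $\mathsf f$ annotated. The root of the proof contains walk ADPs $\alpha_{\mathsf b}$ for $\mathsf f(\mathsf b)$ and $\alpha_{\mathsf d}$ for $\mathsf f(\mathsf d)$. We show that every node with such a pair has a child with such a pair. This contradicts the finiteness of the proof. Split and Measure will keep the same pair, so in case (a) both walk trees always consist of one step.

By always following the first branch of a rule, we find a branch $\mathsf F^n(\mathsf b)$ with $n\ge2$ in $\alpha_{\mathsf b}$, and one with $n\ge1$ in $\alpha_{\mathsf d}$. This implies:

(†) Both ADPs have a mark with the term $\mathsf f(\mathsf b)$. Moreover, $\alpha_{\mathsf b}$ has a mark whose term reaches $\mathsf f(\mathsf d)$ in an argument evaluation.

*Unfold.* We choose all $\beta_j$ from $\{\alpha_{\mathsf b},\alpha_{\mathsf d}\}$. The resulting ADPs are again walk ADPs.

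*Split.* The term of every mark reaches one of the two calls in an argument evaluation. So by (†), there is a chain that uses every mark of $\alpha_{\mathsf b}$ and $\alpha_{\mathsf d}$ infinitely often. Hence, $q\ge1$ and some $\varphi_i$ leaves both ADPs unchanged.

*Measure.* Let $x=V(\mathsf f(\mathsf b))$ and $y=V(\mathsf f(\mathsf d))$. We show $x=y=0$, so that neither ADP is in $\mathcal G_>$.

Assume that $m=\min(\frac6{13}x,\,y)$ is positive. Then $x\ge2m$ and $y\ge m$. Rule (3) gives $\widehat V(\mathsf f^n(\mathsf b))\ge x$ for $n\ge1$. For $\mathsf f^n(\mathsf d)$ with $n\ge2$, we apply (2) below the root until $\mathsf b$ appears or $\mathsf f(\mathsf d)$ is reached. In the first case, we continue with (3). This gives
$$\widehat V(\mathsf f^n(\mathsf d))\ge(1-2^{1-n})\,x+2^{1-n}\,y\ge\tfrac32m.$$
Let $\mathrm{val}(r)$ be the sum of $\widehat V$ over all subterms of $r$ with root $\mathsf f$. For $n\ge1$, we obtain
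$$\mathrm{val}(\mathsf f^n(\mathsf b))\ge2nm\ge m\,\psi(n+1),\qquad\mathrm{val}(\mathsf f^n(\mathsf d))\ge m+\tfrac32(n-1)\,m\ge m\,\psi(n).$$
As $\psi(0)=0$, we have $\mathrm{val}(r)\ge m\,\psi(h(r))$ for all leaves $r$ of walk trees.

Now consider the tree of $\alpha_{\mathsf b}$. We have $\varepsilon\cdot\mathbb E\tau<\frac1{27}$. In case (a), this holds because $\tau=1$. In case (b) it is trivial, and in case (c) it follows from Lemma 14. So Lemma 14 yields $\mathbb E\psi(h_\tau)>\frac{13}6$. Thus, the expected value of $\mathrm{val}$ at the leaves exceeds $\frac{13}6m$, and Measure implies $x>\frac{13}6m$.

The tree of $\alpha_{\mathsf d}$ first moves to $\mathsf f(\mathsf b)$ with probability $\frac12$. Either this node is a leaf with value $x$, or it starts a walk tree to which the same estimate applies. Hence, $y\ge\frac{13}{12}m>m$. These two inequalities contradict the definition of $m$.

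So we have $x=0$ or $y=0$. By (†) and the Measure inequalities for $\alpha_{\mathsf b}$ and $\alpha_{\mathsf d}$, each of these equations implies the other.

This proves the lower bounds for ideal proofs. In an ADP proof, (I1) ensures that the overlapping rules (1) and (3) are always present and have the same flag as all other ADPs. So the rewriting processor is never applicable, and Thm. 5 yields the second claim of (a).

**Upper bound.** Consider the RSTs that start with a call, use any of the three rules, and stop exactly at depth $k$ or at an earlier normal form. Let $\mathcal G^{(k)}$ consist of the corresponding ground ADPs, with every $\mathsf f$ in their branches annotated. Then $\mathcal G^{(1)}=[\![\mathcal{DP}(\mathcal R_\varepsilon)]\!]$, and one Unfold step leads from $\mathcal G^{(k)}$ to $\mathcal G^{(2k)}$. The ADPs of $\mathcal G^{(k)}$ have at most $2^k$ branches.

Let $z$ be the second interpretation from Ex. 6. Its increments satisfy $|\Delta|\le2$ and $\mathbb E\Delta\le-\varepsilon/2$. Let $\lambda=\varepsilon/16$ and $\gamma=1-\varepsilon^2/64$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get
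$$\mathbb E\exp(\lambda\Delta)\le1-\lambda\varepsilon/2+4\lambda^2=\gamma.$$
So every step multiplies the expected value of $\Phi=(\exp(\lambda z)-1)/\lambda$ by at most $\gamma$. We have $\Phi\le3$ for both calls, and $\Phi\ge z$ bounds the number of symbols $\mathsf f$. Leaves of depth less than $k$ contain no $\mathsf f$. Thus, the expected number of annotations in an ADP of $\mathcal G^{(k)}$ is at most $3\gamma^k$.

Let $k$ be the power of two with $128/\varepsilon^2\le k<256/\varepsilon^2$. Then $3\gamma^k\le3\exp(-2)<\frac12$. So Measure with $V=1$ removes all annotations, and Split with $q=0$ ends the proof. ∎

### A.3 Proof of Thm. 9 (Obstruction Criterion)

Assume that there is an ideal proof of height $d$, and take an obstruction of depth $D=2^d$. A *selection* for a node $\mathcal G$ at depth $i$ assigns to each $s\in K$ an ADP $\alpha_s\in\mathcal G$ with left-hand side $s$ such that:

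- **(S1)** Up to annotations, each branch of $\alpha_s$ is reachable from $s$ by at most $2^i$ steps with $\mathcal S$.
- **(S2)** The numbers $P(s,e)=p_e\cdot w(t_e{\downarrow})/w(s)$ for the marks $e$ of $\alpha_s$ add up to at most 1.

By (S1), we have $t_e\in T$, so $P(s,e)$ is defined. A selection induces a Markov process $s_0,s_1,\dots$ on $K$, its *walk*. In state $s_n$, the walk picks a mark $e_n$ with probability $P(s_n,e_n)$ and moves to $t_{e_n}{\downarrow}$. With the remaining probability, it stops. The selection is *good* if, for some start state, the event
$$A:\quad\text{the walk never stops and }w(s_n)\to0$$
has positive probability. By (O3) and (O4), the ADPs $\alpha_s^0$ form a good selection for the root. We show that every node with a good selection has a child with a good selection, which is a contradiction.

*Split.* By (O1), every infinite run of the walk yields a chain $(\alpha_{s_n},e_n)_n$. So $A$ is covered by the countably many events
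$$A_{j,N}:\quad A\text{ holds, and }e_n\text{ is a mark of }\varphi_j(\alpha_{s_n})\text{ for all }n\ge N.$$
Hence, $q\ge1$ and some $A_{j,N}$ has positive probability. We apply the Markov property at time $N$. This yields a start state from which, with positive probability, $A$ holds and only marks kept by $\varphi_j$ are used. Removing annotations does not change $P(s,e)$ for the remaining marks. Thus, $s\mapsto\varphi_j(\alpha_s)$ is a good selection for $\mathcal G_j$.

*Measure.* By (O1), we have $V(t_e{\downarrow})\le\widehat V(t_e)$. Therefore,
$$\sum_eP(s,e)\cdot\frac{V(t_e{\downarrow})}{w(t_e{\downarrow})}\ \le\ \frac1{w(s)}\sum_ep_e\cdot\widehat V(t_e)\ \le\ \frac{V(s)}{w(s)}.$$
So $V(s_n)/w(s_n)$, continued by 0 once the walk stops, is a non-negative supermartingale. Hence, it is almost surely bounded. On $A$, this implies $V(s_n)\to0$ almost surely, and then $\alpha_{s_n}\in\mathcal G_>$ holds for only finitely many $n$. We select $\flat(\alpha_s)$ if $\alpha_s\in\mathcal G_>$, and $\alpha_s$ otherwise. This selection is good by the same argument as for Split.

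*Unfold.* Let $u_j=\flat(r_j|_{\rho_j})$ be a call picked in $\alpha_s$. It is in $T$, and its only argument evaluation is trivial. So (O1) gives $u_j=u_j{\downarrow}\in K$. We choose $\beta_j=\alpha_{u_j}$ and select the resulting ADP for $s$. Then (S1) holds with $2^{i+1}\le D$. The marks $(j,\pi)$ of a picked branch change as follows.

- If $\pi$ is parallel to $\rho_j$ or strictly above it, then the mark is split into copies whose probabilities add up to $p_j$. The term $t_e{\downarrow}$ is the same for all copies as before. For $\pi$ above $\rho_j$, this follows from (O2), since all intermediate terms are in $T$.
- If $\pi=\rho_j$, then the mark is replaced by the marks of $\alpha_{u_j}$, with their probabilities multiplied by $p_j$.
- There is no mark strictly below $\rho_j$. Its term would be a normal form in $T$, which contradicts (O1).

Hence, one step of the new walk is distributed like one step of the old walk, followed by a second step if the first one used a mark $(j,\rho_j)$. This gives (S2). Moreover, the new walk is distributed like a subsequence of the old walk that is infinite whenever the old walk is infinite. So the new selection is good. ∎

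### A.4 Proof of Thm. 12 (PTRSs Without Proofs)

By Thm. 5 and Thm. 9, it suffices to show that both PTRSs are iAST and call-closed, and that they have obstructions of every depth $D$.

**The PTRS $\mathcal R_{\mathsf{fin}}$.** It is iAST by Ex. 10. The terms reachable from calls have the form $\mathsf f^n(\mathsf g(u,v))$, $\mathsf f^n(\mathsf b(u))$, or $\mathsf f^n(\mathsf 0)$ for normal forms $u,v$. So it is call-closed.

Let $\mathcal S$ consist of (4), (5), and (6), and let
$$K=\{\mathsf g(i,j)\mid i+j\ge D\}\cup\{\mathsf f(\mathsf b(n))\mid n\ge D\}.$$
After the first step with (5), the term is $\mathsf 0$ or $\mathsf f(\mathsf g(n+1,0))$ with $n\ge D$. In the latter case, the next $D$ steps can only use (4). Hence, every term of $T\setminus K$ has the form $\mathsf f(\mathsf g(i,j))$ with $i\ge1$ and $i+j>D$.

We put $\mathsf f(\mathsf g(i,j)){\downarrow}=\mathsf f(\mathsf b(i+j))$ and $s{\downarrow}=s$ for $s\in K$. Then (O1) holds by (4) and (7), and (O2) holds because (4) preserves $i+j$. Let
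$$w(\mathsf g(i,j))=(\tfrac23)^{i+j},\qquad w(\mathsf f(\mathsf b(n)))=(\tfrac23)^n.$$
Condition (O3) is immediate for (4) and (6). For (5), it reads $(\frac23)^n=\frac34\cdot2\cdot(\frac23)^{n+1}$. A sequence as in (O4) uses (5) infinitely often. Each use multiplies $w$ by $\frac23$, and the other steps leave $w$ unchanged. So (O4) holds.

**The PTRS $\mathcal R_{\mathsf{orth}}$.** The terms reachable from calls are built with $\mathsf c$ from $\mathsf 0$ and from terms $\mathsf f(u,v)$ with normal forms $u,v$. So it is call-closed.

Let $\mathcal S=\mathcal R_{\mathsf{orth}}$ and $K=\{\mathsf f(i,j)\mid i,j\in\mathbb N\}$. Then $T=K$, and (O1) and (O2) hold with $t{\downarrow}=t$. Let
$$w(\mathsf f(i,j))=\frac1{2i+j+2}.$$
With probability $\frac12$, rule (8) creates two calls of the same weight. Rule (9) always creates two calls of half the weight. This gives (O3). It also gives (O4), since every such sequence uses (9) infinitely often.

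It remains to prove iAST. An innermost evaluation first normalizes the arguments of the start term. So by structural induction, it suffices to consider start terms $\mathsf f(u,v)$ with normal forms $u,v$. The redexes created from such a term evolve independently, and an evaluation can only be infinite if their family tree is infinite. If $u$ is not a numeral, then the depth of this tree is bounded. The same holds if $v$ is not a numeral, because (9) moves the second argument to the first position.

Let $q(i,j)$ be the probability that the family tree of $\mathsf f(i,j)$ is infinite. With $\chi(z)=z-z^2/2$, the rules give
$$q(i+1,j)=\chi(q(i,j+2)),\qquad q(0,j)=2\,\chi(q(j+1,0)).$$
So it suffices to show $q(0,j)=0$ for all $j$. We have $q(0,j)=2\,\chi^{j+2}(q(0,2j+2))$, where $\chi^{j+2}$ denotes iteration. Moreover, $1/\chi(z)\ge1/z+1/2$ for $0<z\le1$. If $q(0,j)>0$, then $q(0,2j+2)>0$ and
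$$\frac1{q(0,j)}\ \ge\ \frac1{2\,q(0,2j+2)}+\frac{j+2}4.$$
For $Y(j)=1/((j+2)\,q(0,j))$, this means $Y(j)\ge Y(2j+2)+\frac14$. Iterating gives an infinite sequence of positive numbers that decreases by at least $\frac14$ in every step, which is impossible. ∎

### A.5 Proof of Thm. 13 (Non-Overlapping PTRSs with Finite Expected Runtime)

Let $E(t)$ be the expected length of the leftmost-innermost evaluation of a ground term $t$. Let $N(t,u)$ be the probability that it ends in the normal form $u$. For $t=f(t_1,\dots,t_n)$, we have
$$N(t,u)=\sum_{u_1,\dots,u_n}\ \prod_iN(t_i,u_i)\cdot N(f(u_1,\dots,u_n),u),$$
where the $u_i$ range over normal forms. Analogously, we define
$$W(t)=\sum_{u_1,\dots,u_n}\ \prod_iN(t_i,u_i)\cdot E(f(u_1,\dots,u_n)).$$
The arguments terminate almost surely, so $E(t)=\sum_iE(t_i)+W(t)$. By induction, $E(r)$ is the sum of $W$ over all subterm occurrences of $r$.

Every innermost step preserves the expected value of $N(\cdot,u)$. At the root, this holds because $\mathcal R$ is non-overlapping, so a call has only one possible step. Below the root, it follows by induction on the position, since the first equation is linear in each $N(t_i,\cdot)$. For the same reason, innermost steps below the root preserve the expected value of $W$.

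Let $V$ be the restriction of $E$ to calls. Then $W=V$ on calls and $W\ge0$ everywhere, which implies $\widehat V\le W$. So every ADP $s\to\{p_1:r_1,\dots,p_k:r_k\}$ of $[\![\mathcal{DP}(\mathcal R)]\!]$ satisfies
$$V(s)=1+\sum_jp_j\cdot E(\flat(r_j))\ \ge\ 1+\sum_ep_e\cdot W(t_e)\ \ge\ 1+\sum_ep_e\cdot\widehat V(t_e).$$
Hence, Measure applies with $\mathcal G_>=[\![\mathcal{DP}(\mathcal R)]\!]$. ∎
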